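\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mlr}{\succeq_{\mathrm{MLR}}}

\title{Exact Reward Margins and Threshold Policies at Every Discount Factor for Partially Observable Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider restless bandits whose arms have $M$ hidden states and are observed only when activated. Recent threshold theorems for this model require the increments of the activation reward to exceed a Lipschitz margin. For birth--death arms with $M\ge4$, that margin can be met only if the discount factor is at most $1/M$. We replace it by a weaker condition, and we find the exact margin for a monotone activation advantage when only a bound on the Dobrushin coefficient of the monotone active matrix is known. We then show that threshold policies remain optimal in many cases where the advantage is not monotone. With a common TP2 matrix and three states, no margin is needed at any discount factor. With four states this is false at every discount factor. For TP2 random walks that can move upward, with increasing convex activation rewards, threshold optimality holds for all sizes and all discount factors if and only if the drift is nonnegative.
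\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB), a controller shares a limited number of activations among $N$ independent Markov arms. Whittle \cite{Whittle} replaced the budget by a subsidy for passivity, which leaves one control problem per arm. The first structural question about that problem is whether a threshold policy solves it.

We study this question for partially observable RMABs (PO-RMABs) in which activation reveals the state and passivity reveals nothing. A sensor that reports animal activity only while switched on is an example. The belief of such an arm ranges over a simplex, which is partially ordered by the monotone likelihood ratio (MLR) order. A threshold policy is one whose active region is an upper set for this order.

Krishna, Meshram and Kaza \cite{KMK} obtain such policies by making the activation advantage monotone in the belief. For nondecreasing rewards and TP2 transitions, their argument gives the sufficient condition
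\begin{equation}\label{eq:lip}
m_\delta\ \ge\ \frac{\beta c_0S}{1-\beta c}.
\end{equation}
Here $m_\delta$ is the smallest increment of the active-minus-passive reward, $S$ is the reward span, $\beta$ is the discount factor, $c_a$ is the Dobrushin coefficient under action $a$, and $c=\max\{c_0,c_1\}$. (The constants printed in \cite{KMK} need a correction; see Remark~\ref{rem:fix}.) The condition is restrictive. For birth--death arms with $M\ge4$ we have $c_0=1$ and $S\ge(M-1)m_\delta$, so \eqref{eq:lip} forces $\beta\le1/M$ unless the rewards are constant.

\subsection{Related Work}

\textbf{Restless bandits:} The Lagrangian decomposition goes back to \cite{Whittle} and is developed for weakly coupled problems in \cite{AM}. For two hidden states, threshold policies are established in \cite{LZ} for a common transition matrix, and in \cite{Mate} under conditions on action-dependent matrices.

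\textbf{Multi-state PO-RMABs:} Liu \cite{Liu} shows that the active region is convex and expresses the value function through first-crossing times. Our Lemma~\ref{lem:rep} is a version of that representation. Approximations of the decision boundary are studied in \cite{Liu,LJ}, and restart models in \cite{AkM,APZ}. The closest results are \cite{KMK} and its three-state sequel \cite{MKK}. The sequel uses a margin similar to \eqref{eq:lip} to obtain thresholds of the opposite orientation.

\textbf{Stochastic orders and total positivity:} We use MLR methods for POMDPs \cite{Lovejoy}, the description of monotone matrices by their action on increments \cite{KK}, and the preservation of single crossing by TP2 kernels \cite{Karlin}. The path exchange in the proof of Lemma~\ref{lem:green} is a two-path instance of Fomin's argument \cite{Fomin}.

\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{A weaker condition for a monotone advantage:} Theorem~\ref{thm:mono} contains \eqref{eq:lip} and \cite[Theorem~1]{MKK}. It needs neither TP2 matrices nor monotone rewards, and it gives monotonicity under first-order dominance. It also covers the numerical example of \cite{KMK}, which misses \eqref{eq:lip} by a factor of $27$.

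\item \textbf{The exact margin:} Theorem~\ref{thm:exact} gives a necessary and sufficient condition for monotonicity under all monotone active matrices with a given bound on $c_1$.

\item \textbf{Thresholds at every discount factor:} Theorem~\ref{thm:main} proves threshold optimality without monotonicity of the advantage. For a common TP2 matrix it settles the three-state case completely, and it covers birth--death arms of any size under a local drift condition.

\item \textbf{Sharpness:} The three-state result fails with four states. For random walks, Theorem~\ref{thm:walk} shows that zero drift is the exact boundary.
\end{enumerate}

Sections~\ref{sec:model} and \ref{sec:dec} set up the model and its relaxation. Section~\ref{sec:single} states the results, Section~\ref{sec:num} gives examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{Mathematical Model}\label{sec:model}

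Each arm has states $0,\dots,M-1$, where $M\ge2$, and actions $0$ (passive) and $1$ (active). Under action $a$, arm $n$ has transition matrix $P_n^a$ and reward vector $r_n^a$. Rewards are column vectors. Beliefs are row vectors in the simplex $\Pi$, whose vertices are $e_0,\dots,e_{M-1}$. Inequalities, maxima and minima of vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

\subsection{Belief Update}
A passive arm with belief $\omega$ moves to belief $\omega P_n^0$. An active arm shows state $i$ with probability $\omega_i$ and then moves to belief $\Gamma_{n,i}=e_iP_n^1$.

\subsection{Problem Formulation}
Given $\beta\in(0,1)$ and a budget $B$, the controller maximizes
\[
\mathbb E\sum_{t\ge0}\beta^t\sum_{n=1}^N\omega_n(t)\,r_n^{a_n(t)}
\]
over history-dependent policies with $\sum_n a_n(t)\le B$ for all $t$.

\section{Decoupling of the Restless Multi-Armed Bandit}\label{sec:dec}

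Impose the budget only in discounted expectation and attach a multiplier $\lambda$ to it. Up to a constant, the Lagrangian is a sum of $N$ single-arm objectives in which each passive step earns the subsidy $\lambda$ \cite{Whittle,AM}. We therefore study one arm and drop the index $n$. We allow all real $\lambda$, since adding a constant to $r^1$ only shifts the subsidy.

\section{Restless Single-Armed Bandit}\label{sec:single}

The value function is the unique bounded solution of $V^\lambda(\omega)=\max_aQ^\lambda(\omega,a)$, where
\begin{equation}\label{eq:bell}
Q^\lambda(\omega,0)=\omega r^0+\lambda+\beta V^\lambda(\omega P^0),\qquad
Q^\lambda(\omega,1)=\omega r^1+\beta\sum_i\omega_iV^\lambda(\Gamma_i).
\end{equation}
For $x\in\mathbb R^M$, write $(Dx)_i=x_{i+1}-x_i$ for $0\le i\le M-2$. Set
\[
\delta=r^1-r^0,\quad m_\delta=\min_i(D\delta)_i,\quad
S=\max_{a,i,j}(r^a_i-r^a_j),\quad
c_a=\tfrac12\max_{i,j}\|e_iP^a-e_jP^a\|_1,\quad c=\max_a c_a.
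\]

\textbf{Orders on Beliefs:} For nonnegative row vectors, $x\mlr x'$ means $x_jx'_i\ge x_ix'_j$ for all $i<j$. A belief $\omega$ dominates $\omega'$ to first order if $\omega v\ge\omega'v$ for every nondecreasing $v$. MLR dominance implies first-order dominance, so monotonicity under first-order dominance is the stronger property.

\textbf{Monotone and TP2 Matrices:} A stochastic matrix is \emph{monotone} if its rows increase under first-order dominance. A nonnegative matrix is TP2 if its $2\times2$ minors are nonnegative, that is, if its rows increase in the MLR order. Products of TP2 matrices are TP2, and stochastic TP2 matrices are monotone.

\textbf{Increment Matrices:} For $0\le i,k\le M-2$, let
\[
A_a(i,k)=\beta\sum_{j>k}\bigl(P^a_{i+1,j}-P^a_{ij}\bigr).
\]
Summation by parts gives $D(\beta P^ax)=A_aDx$. The matrix $P^a$ is monotone exactly when $A_a\ge0$. In that case each column sum of $A_a$ telescopes to at most $\beta c_a$, so $(I-A_a)^{-1}=\sum_{s\ge0}A_a^s\ge0$.

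\subsection{Action-Value Difference and Threshold Policy}

The activation advantage is $\Delta_\lambda(\omega)=Q^\lambda(\omega,1)-Q^\lambda(\omega,0)$. We call the arm \emph{threshold type} if, for every $\lambda$,
\[
\omega\mlr\omega'\ \text{ and }\ \Delta_\lambda(\omega')\ge0
\quad\Longrightarrow\quad\Delta_\lambda(\omega)\ge0 .
\]
Activating on $\{\Delta_\lambda\ge0\}$ is then an optimal threshold policy.

Let $K=\beta P^0$, with $K^\infty=0$. Let $h^a=(I-\beta P^a)^{-1}r^a$ be the unsubsidized value of always using action $a$, and put
\[
d=\delta+\beta(P^1-P^0)h^0=(I-\beta P^1)(h^1-h^0).
\]
For $v\in\mathbb R^M$, define
\[
W_v(\omega)=\max_{0\le t\le\infty}\omega K^tv,\qquad
(Fv)_i=d_i-\lambda+\beta W_v(\Gamma_i).
\]

\begin{lemma}[Waiting-Time Representation]\label{lem:rep}
The map $F$ has a unique fixed point $u$, which is continuous in $\lambda$. With $f_t=(I-K^t)u$,
\begin{equation}\label{eq:rep}
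\Delta_\lambda(\omega)=\min_{1\le t\le\infty}\omega f_t .
\end{equation}
For all sufficiently large $\lambda$, $\Delta_\lambda(\omega)=\omega d-\lambda$. For all sufficiently negative $\lambda$, $\Delta_\lambda(\omega)=\omega(I-K)(h^1-h^0)-\lambda$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

The coordinate $f_t(i)$ is the gain in state $i$ from activating now rather than after $t$ steps. The definition gives, for finite $s$,
\begin{equation}\label{eq:cocycle}
f_{s+t}=f_s+K^sf_t,\qquad f_t=\sum_{0\le s<t}K^sf_1 .
\end{equation}

\subsection{Increment-Based Conditions}

Let $b=Dd$ and $\bar b=(I-A_1)^{-1}b=D(h^1-h^0)$. By Lemma~\ref{lem:rep}, the advantage can be nondecreasing for all $\lambda$ only if $b\ge0$.

\begin{theorem}[Monotonicity of the Activation Advantage]\label{thm:mono}
Let $P^0$ and $P^1$ be monotone and let $b\ge0$. Suppose that
\begin{equation}\label{eq:poly}
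A_0y\le y\quad\text{for every $y$ with}\quad b\le y\le b+A_1y .
\end{equation}
Then, for every $\lambda$, $\Delta_\lambda$ is nondecreasing under first-order dominance. In particular, the arm is threshold type.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{corollary}\label{cor:explicit}
Let $P^0$ and $P^1$ be monotone. The conclusion of Theorem~\ref{thm:mono} holds if $b\ge0$ and
\begin{equation}\label{eq:explicit}
\bigl(1-A_0(i,i)\bigr)b_i\ \ge\ \sum_{k\ne i}A_0(i,k)\,\bar b_k\qquad\text{for all }i.
\end{equation}
In particular, it holds if $d$ and $\tilde d=\delta+\beta P^1h^0-\beta P^0h^1$ are both nondecreasing. If both are nonincreasing, then so is $\Delta_\lambda$.
\end{corollary}
\begin{proof}
Every $y$ in \eqref{eq:poly} satisfies $b\le y\le\bar b$, so \eqref{eq:explicit} implies \eqref{eq:poly}. Since $D\tilde d=b-A_0\bar b$ and $\bar b\ge b$, the inequality $D\tilde d\ge0$ implies \eqref{eq:explicit}. For the last claim, reverse the labels of the states, which preserves monotonicity of the matrices.
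\end{proof}

\begin{remark}[Comparison with the Lipschitz margins]
Suppose that the rewards are nondecreasing and the matrices monotone. Then $Dh^{a'}\ge0$ and $\|Dh^{a'}\|_1\le S/(1-\beta c)$, and hence
\[
0\le A_aDh^{a'}\le\frac{\beta c_aS}{1-\beta c}\qquad(a,a'\in\{0,1\}).
\]
Thus \eqref{eq:lip} makes $d$ and $\tilde d$ nondecreasing. Likewise, the hypothesis of \cite[Theorem~1]{MKK} gives $-D\delta\ge\beta c_1S/(1-\beta c)$, which makes both nonincreasing. Corollary~\ref{cor:explicit} therefore contains both results. For $M=2$ it asks only for the necessary condition $b\ge0$.
\end{remark}

The active matrix enters \eqref{eq:lip} only through $c_1$. The next theorem gives the best possible condition with that feature. Let $S_1=r^1_{M-1}-r^1_0$ and $\theta_i=\max_{k\ne i}A_0(i,k)$, with $\theta_0=0$ if $M=2$.

\begin{theorem}[Exact Margin]\label{thm:exact}
Fix $\beta$, a monotone $P^0$, nondecreasing $r^0$ and $r^1$, and $\kappa\in[0,1]$. The following are equivalent.
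\begin{enumerate}
\item[(a)] For $0\le i\le M-2$,
\begin{equation}\label{eq:exact}
(D\delta)_i\ \ge\ (A_0Dr^1)_i+\theta_i\,\frac{\beta\kappa S_1}{1-\beta\kappa}.
\end{equation}
\item[(b)] For every monotone $P^1$ with $c_1\le\kappa$ and every $\lambda$, $\Delta_\lambda$ is nondecreasing under first-order dominance.
\item[(c)] For every TP2 $P^1$ with $c_1\le\kappa$ and every $\lambda$, $\Delta_\lambda$ is nondecreasing in the MLR order.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Every entry of $A_0$ is at most $\beta c_0$, so the right side of \eqref{eq:exact} is at most $\beta c_0S_1/(1-\beta\kappa)$. For $\kappa=c_1$, this is at most the right side of \eqref{eq:lip}.

\begin{remark}[The constants in \cite{KMK}]\label{rem:fix}
On adjacent vertices, \cite[Theorem~1]{KMK} asks for half the margin \eqref{eq:lip}, and \cite[Proposition~1]{KMK} has $c_1$ in place of $c_0$. Neither version is valid in general. Take $M=2$, $P^0=I$, a matrix $P^1$ with equal rows, $r^0=(0,3)^{\mathsf T}$, $r^1=(0,4)^{\mathsf T}$ and $\beta=1/3$. Both printed conditions hold. However $b=-1/2$, so $\Delta_\lambda$ is decreasing for large $\lambda$. When $c_0=c_1$, as in \cite[Theorem~2]{KMK}, the printed proposition agrees with \eqref{eq:lip}.
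\end{remark}

\subsection{Drift-Based Conditions}

A threshold policy depends only on the sign of $\Delta_\lambda$. We therefore turn from the increments of the vectors $f_t$ to their signs. Define
\[
\mathcal X=\{f:\ f(i)\ge0\Rightarrow f(j)\ge0\text{ for all }i<j\},\qquad
\mathcal C=\{f:\ f(i)\ge0\Rightarrow f(j)\ge f(i)\text{ for all }i<j\}.
\]
Clearly $\mathcal C\subseteq\mathcal X$. The first lemma below is classical \cite{Karlin}. We include a proof because zero entries matter here.

\begin{lemma}[Single Crossing]\label{lem:sc}
Let $x\mlr x'$ be nonzero nonnegative row vectors, and let $f\in\mathcal X$. Then $x'f\ge0$ implies $xf\ge0$. A TP2 matrix without zero rows maps $\mathcal X$ into itself, and a stochastic TP2 matrix maps $\mathcal C$ into itself.
\end{lemma}

\begin{lemma}[Truncated Green Matrix]\label{lem:green}
If $K$ is tridiagonal and TP2, then $I+K+\dots+K^{t-1}$ is TP2 for every $t\ge1$.
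\end{lemma}

Both are proved in the Appendix. We measure the difference between the two dynamics by
\[
\varepsilon=\frac{\beta S}{1-\beta c}\,\max_i\|e_iP^1-e_iP^0\|_1 ,
\]
which vanishes when sensing does not affect the state. Let $\mathsf C(i,t)$ denote the inequality
\[
\beta^t\bigl(\delta-(P^0)^t\delta\bigr)_i+\varepsilon\ \le\ (1-\beta^t)(D\delta)_i .
\]
It limits the expected fall of $\delta$ over $t$ passive steps from state $i$.

\begin{theorem}[Threshold Optimality]\label{thm:main}
Let $P^0$ be TP2, let $P^1$ be any stochastic matrix, and let $m_\delta\ge\varepsilon$. The arm is threshold type in each of the following cases:
\begin{enumerate}
\item[(a)] $\mathsf C(i,t)$ holds for $1\le i\le M-2$ and all integers $t\ge1$;
\item[(b)] $M\le3$;
\item[(c)] $P^0$ is tridiagonal and $\mathsf C(i,1)$ holds for $1\le i\le M-3$.
\end{enumerate}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

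The next result shows how downward drift can destroy the threshold.

\begin{proposition}[Failure of the Threshold]\label{prop:fail}
Let $P^0=P^1=P$, $i<k$ and $(P\delta)_k>\delta_k$. Suppose that $f_1(i)>0$ at $\lambda=\delta_k$. Then there are a subsidy $\lambda$ and a belief $\omega'$ with $e_k\mlr\omega'$ and $\Delta_\lambda(\omega')>0>\Delta_\lambda(e_k)$.

The hypothesis on $f_1$ holds if $k=i+1$, $\delta$ is nondecreasing, the set $\{0,\dots,i\}$ is closed under $P$, and $\mathsf C(i,1)$ fails.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\subsubsection{Special Cases and Interpretations}
Let $P^0=P^1=P$ be TP2. Then $\varepsilon=0$ and $\Delta_\lambda(e_i)=\delta_i-\lambda$, so the arm can be threshold type only if $\delta$ is nondecreasing. Assume that it is.

\paragraph{Three states} By Theorem~\ref{thm:main}(b), this necessary condition is also sufficient, for every $\beta$.

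\paragraph{One valuable state} If $\delta_0=\dots=\delta_{M-2}$, then $(P^t\delta)_i\ge\delta_i$ for $i\le M-2$. Theorem~\ref{thm:main}(a) applies for every $M$ and $\beta$.

\paragraph{Bounded downward drift} Let $\mu=\max_i(\delta-P\delta)_i\ge0$. Since $\delta-P^t\delta\le t\mu$ and $t\beta^t/(1-\beta^t)\le\beta/(1-\beta)$, Theorem~\ref{thm:main}(a) applies when $m_\delta\ge\beta\mu/(1-\beta)$. For upper triangular $P$ we have $\mu=0$, so every $\beta$ is allowed.

\subsection{Threshold Conditions for One-Step Random-Walk Transitions}

For tridiagonal $P^0$, condition $\mathsf C(i,1)$ reads
\begin{equation}\label{eq:bd}
\bigl(1-\beta+\beta P^0_{i,i+1}\bigr)(D\delta)_i\ \ge\ \beta P^0_{i,i-1}(D\delta)_{i-1}+\varepsilon .
\end{equation}
A nonnegative tridiagonal matrix $P$ is TP2 exactly when $P_{ii}P_{i+1,i+1}\ge P_{i,i+1}P_{i+1,i}$ for all $i$, because the subtracted term of every other minor is zero.

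Now let $P^a$ be the walk of \cite{KMK}. It steps up with probability $p_a$ and down with probability $q_a$, where $p_a+q_a\le1$, and steps out of the state space are suppressed. Then $A_a$ is tridiagonal, with entries $\beta q_a$, $\beta(1-p_a-q_a)$ and $\beta p_a$.

Take first $r^0=0$ and $r^1_i=i$. Then $b=1$ and $\bar b\le1/(1-\beta)$, so \eqref{eq:explicit} holds whenever
\[
\beta\le\frac{1}{1+\sqrt{p_0+q_0}} .
\]
This range contains $(0,1/2]$ for all $M$, $p_1$ and $q_1$, whereas \cite[Theorem~2]{KMK} needs $\beta\le1/M$. For a common TP2 walk, we can say exactly when every $\beta$ is allowed.

\begin{theorem}\label{thm:walk}
Let both actions use the walk with parameters $p>0$ and $q\ge0$, where $1-p-q\ge\sqrt{pq}$. The arm is threshold type for every $M$, every $\beta\in(0,1)$ and every nondecreasing convex $\delta$ if and only if $p\ge q$. If $p<q$, it is still threshold type for all such $M$ and $\delta$ when $\beta\le1/(1+q-p)$.
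\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\section{Numerical Illustrations}\label{sec:num}

\subsection{A Five-State Arm with $\beta=0.95$}
The example in \cite[Section~V]{KMK} has $r^1_i=i$, $r^0_i=0.8i$ and $\beta=0.95$. Its transition matrices give
\[
A_0=\frac{\beta}{100}\begin{pmatrix}20&15&5&0\\10&25&10&5\\5&10&25&10\\0&5&15&20\end{pmatrix},\qquad
A_1=\frac{\beta}{100}\begin{pmatrix}25&30&10&0\\5&20&20&10\\3&10&25&15\\1&5&10&20\end{pmatrix},
\]
with $c_0=0.55$ and $c_1=0.65$. Here $m_\delta=0.2$, while \eqref{eq:lip} requires more than $5.4$. Solving
\[
Dh^0=(I-A_0)^{-1}Dr^0,\qquad b=Dr^1-(I-A_1)Dh^0,\qquad\bar b=(I-A_1)^{-1}b
\]
gives $b\ge(0.54,0.27,0.23,0.14)^{\mathsf T}$ and $\bar b\le(0.98,0.54,0.47,0.28)^{\mathsf T}$. The left sides of \eqref{eq:explicit} are then at least $0.43$, $0.20$, $0.17$, $0.11$. The right sides are at most $0.10$, $0.16$, $0.13$, $0.10$. So the threshold structure that \cite{KMK} illustrates on a grid holds on the whole simplex and for every subsidy.

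\subsection{A Threshold without a Monotone Advantage}
Let $M=3$, with transitions $0\to0$, $1\to2$ and $2\to2$ under both actions, and let $\delta=(0,1,2)^{\mathsf T}$. The arm is threshold type by Theorem~\ref{thm:main}(b). At $\lambda=3/2$,
\[
f_1=\bigl(-\tfrac32(1-\beta),\,-\tfrac12,\,\tfrac12\bigr)^{\mathsf T},\qquad
f_t(1)\ge-\tfrac12+\tfrac\beta2\quad(t\ge2).
\]
If $\beta>2/3$, moving a little mass from $e_1$ down to $e_0$ strictly increases $\Delta_\lambda$. Hence no condition that implies a monotone advantage can cover this arm.

\subsection{An Exact Boundary for $M=4$}
For $m\ge0$, let $r^0=0$, $r^1=(0,1,1+m,2+m)^{\mathsf T}$ and
\[
P^0=P^1=\begin{pmatrix}1&0&0&0\\ \frac12&\frac12&0&0\\0&0&\frac12&\frac12\\0&0&0&1\end{pmatrix}.
\]
This matrix is TP2. By Theorem~\ref{thm:main}(c) and Proposition~\ref{prop:fail} with $i=1$, the arm is threshold type if and only if $\beta\le2m/(2m+1)$. For $m=0$ it fails at every discount factor, so Theorem~\ref{thm:main}(b) does not extend to four states.

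\section{Conclusion}\label{sec:conc}
We weakened the Lipschitz conditions for a monotone activation advantage and found the exact margin over a Dobrushin class of active matrices. By tracking signs, we then obtained threshold policies at every discount factor for three-state arms with a common TP2 matrix, and for TP2 random walks with nonnegative drift and increasing convex activation rewards. We have not characterized the threshold property for every individual pair $(P^0,P^1)$, and we make no claim about indexability.

\appendix

\section*{Proof of Lemma~\ref{lem:rep}}
The maximum defining $W_v$ is attained because $K^tv\to0$. Also $|W_v-W_{v'}|\le\|v-v'\|_\infty$, so $F$ is a $\beta$-contraction. Its fixed point $u$ is therefore unique and Lipschitz in $\lambda$.

Put $U(\omega)=\omega h^0+\lambda/(1-\beta)$, and substitute $U+W_u$ for $V^\lambda$ on the right sides of \eqref{eq:bell}. Using $r^0+Kh^0=h^0$ and $r^1+\beta P^1h^0=h^0+d$, we get
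\[
U(\omega)+\max_{1\le t\le\infty}\omega K^tu\quad\text{for }a=0,
\qquad U(\omega)+\omega Fu=U(\omega)+\omega u\quad\text{for }a=1.
\]
The larger of the two is $U+W_u$. Hence $V^\lambda=U+W_u$, and subtraction gives \eqref{eq:rep}.

If $\lambda\ge\max_id_i$, then $v=d-\lambda\le0$ has $W_v=0$. So $u=v$ and $\Delta_\lambda(\omega)=\omega v$.

Finally, let $v=h^1-h^0-\lambda/(1-\beta)$, with $\lambda$ so negative that $(I-K)v=(I-K)(h^1-h^0)-\lambda\ge0$. Then $K^tv$ decreases in $t$, so $W_v(\omega)=\omega v$ and $Fv=d-\lambda+\beta P^1v=v$. Thus $u=v$, and the minimum in \eqref{eq:rep} is attained at $t=1$. \qed

\section*{Proof of Theorem~\ref{thm:mono}}
We show that $Du$ is one of the vectors $y$ in \eqref{eq:poly}. Let $C=(|d_0-\lambda|+\beta\|\bar b\|_1)/(1-\beta)$ and
\[
X=\{v\in\mathbb R^M:\ |v_0|\le C,\ b\le Dv\le\bar b\}.
\]
This set is nonempty, compact and convex. Define a continuous map $\Phi$ on $X$ by
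\[
(\Phi v)_0=(Fv)_0,\qquad D\Phi v=\min\{DFv,\ b+A_1Dv\}.
\]

Let $v\in X$. Then $v$ is nondecreasing, and so is each $K^tv$. Since $P^1$ is monotone, $W_v(\Gamma_{i+1})\ge W_v(\Gamma_i)$, and so $DFv\ge b$. It follows that $b\le D\Phi v\le b+A_1\bar b=\bar b$. Moreover,
\[
|(\Phi v)_0|\le|d_0-\lambda|+\beta(C+\|\bar b\|_1)=C .
\]
Thus $\Phi$ maps $X$ into itself, and Brouwer's theorem gives a fixed point $v$.

The vector $y=Dv$ satisfies $b\le y\le b+A_1y$. By \eqref{eq:poly} and $A_0\ge0$, we have $0\le A_0^ty\le y$ for $0\le t\le\infty$, where $A_0^\infty=0$. Fix $i$ and let $t$ attain $W_v(\Gamma_{i+1})$. Then
\[
(DFv)_i\le b_i+\beta(\Gamma_{i+1}-\Gamma_i)K^tv=b_i+(A_1A_0^ty)_i\le b_i+(A_1y)_i .
\]
So the truncation in $\Phi$ has no effect at $v$. Hence $Fv=\Phi v=v$, and $v=u$.

Now $Df_t=y-A_0^ty\ge0$ for all $t$. By \eqref{eq:rep}, $\Delta_\lambda$ is a minimum of functions that are nondecreasing under first-order dominance. \qed

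\section*{Proof of Theorem~\ref{thm:exact}}
Let $w=Dh^0=(I-A_0)^{-1}Dr^0\ge0$ and $Z=\beta\kappa S_1/(1-\beta\kappa)$. Note that $b=Dr^1-w+A_1w$. For any $y$, the vector $z=y+w-Dr^1$ satisfies
\begin{equation}\label{eq:z}
(I-A_0)y=D\delta-A_0Dr^1+(I-A_0)z .
\end{equation}

\emph{(a) implies (b).} Condition \eqref{eq:exact} gives $(I-A_0)Dr^1\ge Dr^0$. Hence $Dr^1\ge w$ and $b\ge0$. The inequalities $b\le y\le b+A_1y$ are equivalent to
\[
A_1w\le z\le A_1(Dr^1+z).
\]
So $z\ge0$, and summing coordinates gives $\|z\|_1\le\beta\kappa(S_1+\|z\|_1)$, that is, $\|z\|_1\le Z$. Since $A_0(i,i)\le1$, we obtain $((I-A_0)z)_i\ge-\theta_iZ$. Now \eqref{eq:exact} and \eqref{eq:z} give \eqref{eq:poly}, and Theorem~\ref{thm:mono} applies.

\emph{(b) implies (c).} TP2 stochastic matrices are monotone, and MLR dominance implies first-order dominance.

\emph{(c) implies (a).} Apply (c) to $e_{i+1}\mlr e_i$ with $\lambda$ sufficiently negative. By Lemma~\ref{lem:rep}, $(I-A_0)y\ge0$ for $y=Dh^1-w$. The corresponding $z=Dh^1-Dr^1$ solves $z=A_1(Dr^1+z)$.

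If $M=2$, choose $P^1$ with equal rows. Then $z=0$, and \eqref{eq:z} gives \eqref{eq:exact}.

If $M\ge3$, fix $i$ and choose $k\ne i$ with $A_0(i,k)=\theta_i$. Let rows $0,\dots,k$ of $P^1$ equal $e_0$, and let the other rows equal $(1-\kappa)e_0+\kappa e_{M-1}$. This matrix is TP2 and has $c_1=\kappa$. Every entry in row $k$ of $A_1$ is $\beta\kappa$, and the other rows vanish. So $z_k=Z$ and the other coordinates of $z$ are zero. Coordinate $i$ of \eqref{eq:z} gives \eqref{eq:exact}. \qed

\section*{Proof of Lemma~\ref{lem:sc}}
Choose $k\in\{0,\dots,M\}$ such that $f(i)<0$ exactly for $i<k$. Let $f^+$ and $f^-$ be the positive and negative parts of $f$. Then
\[
(xf^+)(x'f^-)-(xf^-)(x'f^+)=\sum_{i<k\le j}(x_jx_i'-x_ix_j')\,f(j)\,|f(i)|\ge0 .
\]
Suppose that $x'f^+\ge x'f^-$. If $x'f^->0$, the display gives $xf^+\ge xf^-$. Otherwise $x'$ vanishes below $k$, so $x'_j>0$ for some $j\ge k$. For $i<k$ we then have $x_ix'_j\le x_jx'_i=0$, and hence $xf^-=0$. This proves the first claim.

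Applying it to pairs of rows proves the second claim. The third follows because $f\in\mathcal C$ if and only if $f-\ell\in\mathcal X$ for every $\ell\ge0$, and $P(f-\ell)=Pf-\ell$ for stochastic $P$. \qed

\section*{Proof of Lemma~\ref{lem:green}}
Fix columns $k<l$, write $K^s_{ik}=(K^s)_{ik}$, and set
\[
H_n(i,j)=\sum_{\substack{s+s'=n\\ s,s'\ge0}}\bigl(K^s_{ik}K^{s'}_{jl}-K^s_{il}K^{s'}_{jk}\bigr).
\]
Interchanging $s$ and $s'$ shows that $H_n(j,i)=-H_n(i,j)$.

We first show that $H_n(i,j)\ge0$ for $i<j$. Give each walk the product of the entries of $K$ along its steps as its weight. Then $H_n(i,j)$ is the weight of all pairs of walks $(i\to k,\ j\to l)$ of total length $n$, minus the weight of all such pairs $(i\to l,\ j\to k)$. Walks of positive weight skip no state. We map pairs of the second kind to pairs of the first kind.
\begin{itemize}
\item If $l\ge j$, the walk $i\to l$ visits $j$. Cut it at its first visit to $j$, and append the walk $j\to k$ to the initial piece. The remaining piece is a walk $j\to l$.
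\item If $l<j$, the walk $j\to k$ visits $l$. Cut it at its last visit to $l$, and append the final piece to the walk $i\to l$. The remaining piece is a walk $j\to l$.
\end{itemize}
The map preserves weight and total length. It is injective, because the junction in the new walk $i\to k$ is its first visit to $j$ in the first case and its last visit to $l$ in the second. Hence $H_n(i,j)\ge0$.

The minor of $\sum_{s<t}K^s$ on rows $i<j$ and columns $k<l$ is the sum of $K^s_{ik}K^{s'}_{jl}-K^s_{il}K^{s'}_{jk}$ over $0\le s,s'<t$. Group the terms by $n=s+s'\le2t-2$. For fixed $n$, the range is given by $s,s'\ge m$, where $m=\max\{0,n-t+1\}$. Factoring out $K^m$ and using antisymmetry, the group equals
\[
\sum_{i',j'}K^m_{ii'}K^m_{jj'}H_{n-2m}(i',j')
=\sum_{i'<j'}\bigl(K^m_{ii'}K^m_{jj'}-K^m_{ij'}K^m_{ji'}\bigr)H_{n-2m}(i',j').
\]
This is nonnegative because $K^m$ is TP2. \qed

\section*{Proof of Theorem~\ref{thm:main}}
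Fix $\lambda$ and let $g_i=\Delta_\lambda(e_i)$. By \eqref{eq:rep},
\begin{equation}\label{eq:vertex}
f_t\ge g\quad(1\le t\le\infty),\qquad u=g+\max_{1\le t\le\infty}K^tu .
\end{equation}
The map $v\mapsto g+\max_{1\le t\le\infty}K^tv$ is an order-preserving $\beta$-contraction, so the second relation determines $u$ from $g$. These facts hold for every arm.

\emph{Step 1: the vertex advantages.} As in \cite[Lemma~4]{KMK}, $V^\lambda$ is Lipschitz in $\|\cdot\|_1$ with constant $L=S/(2(1-\beta c))$. Indeed, let $U$ be $L$-Lipschitz. Then $\omega\mapsto U(\omega P^0)$ is $c_0L$-Lipschitz. The numbers $U(\Gamma_i)$ have span at most $2c_1L$, so $\omega\mapsto\sum_i\omega_iU(\Gamma_i)$ is $c_1L$-Lipschitz. The Bellman operator therefore produces a function with Lipschitz constant $S/2+\beta cL=L$, and value iteration proves the claim.

By \eqref{eq:bell}, $g=\delta-\lambda+\xi$, where $\xi_i=\beta[V^\lambda(e_iP^1)-V^\lambda(e_iP^0)]$ and $|\xi_i|\le\varepsilon/2$. Since $m_\delta\ge\varepsilon$, the vector $g$ is nondecreasing. Condition $\mathsf C(i,t)$ can be written as $\delta_i+\varepsilon\le(1-\beta^t)\delta_{i+1}+(K^t\delta)_i$. Its right side is a convex combination of coordinates of $\delta$, so it implies
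\begin{equation}\label{eq:drift}
g_i-(K^tg)_i\le(1-\beta^t)g_{i+1}.
\end{equation}
For $i=0$, \eqref{eq:drift} holds for all $t$ without further assumptions, because $g_0$ is the smallest coordinate of $g$.

\emph{Step 2: reduction to single crossing.} If $g_{M-1}<0$, then $u=g$ solves \eqref{eq:vertex}. In that case $\Delta_\lambda(\omega)\le\omega f_\infty=\omega g<0$ for all $\omega$, and there is nothing to prove. So assume $g_{M-1}\ge0$, which gives $f_t(M-1)\ge0$ for all $t$.

Since $f_t\to f_\infty$, we have $\Delta_\lambda(\omega)\ge0$ exactly when $\omega f_t\ge0$ for all finite $t$. By Lemma~\ref{lem:sc}, it suffices to prove that $f_t\in\mathcal X$ for all finite $t$.

Choose $t_i\in\{1,2,\dots,\infty\}$ with $f_{t_i}(i)=g_i$. If $t<t_i$, then \eqref{eq:cocycle} and \eqref{eq:vertex} give $g_i=f_t(i)+(K^tf_{t_i-t})_i\ge f_t(i)+(K^tg)_i$. Hence
\begin{equation}\label{eq:early}
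f_t(i)\le(1-\beta^t)g_{i+1}\qquad\text{if $t<t_i$ and \eqref{eq:drift} holds for $(i,t)$.}
\end{equation}

\emph{Step 3: case (a).} We prove $f_t\in\mathcal C$ by strong induction on $t\ge1$. Let $i<j$ and $f_t(i)\ge0$. There are three possibilities, and only the last uses the induction hypothesis.
\begin{itemize}
\item If $t<t_i$, then \eqref{eq:early} gives $g_{i+1}\ge0$ and $f_t(i)\le g_{i+1}\le g_j\le f_t(j)$.
\item If $t=t_i$, then $f_t(i)=g_i\le g_j\le f_t(j)$.
\item If $t>t_i$, let $x=K^{t_i}f_{t-t_i}$. By induction and Lemma~\ref{lem:sc}, $x\in\mathcal C$. By \eqref{eq:cocycle} and \eqref{eq:vertex}, $x_i=f_t(i)-g_i\ge0$, so $x_j\ge x_i$. Therefore $f_t(j)=f_{t_i}(j)+x_j\ge g_i+x_i=f_t(i)$.
\end{itemize}

\emph{Step 4: case (b).} For $M=2$ the hypothesis of (a) is empty, so let $M=3$. The contraction in \eqref{eq:vertex} preserves nondecreasing vectors, so $y=Du\ge0$. The vector $v=(I-A_0)^{-1}(1,1)^{\mathsf T}$ is strictly positive and satisfies $A_0v\le v$. Let $k\in\{0,1\}$ maximize $y_k/v_k$, and call the maximum $\rho$. Then $A_0^ty\le\rho A_0^tv\le\rho v$, so $(A_0^ty)_k\le y_k$. This says that
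\[
f_t(k)\le f_t(k+1)\qquad\text{for all }t,
\]
with $k$ independent of $t$.

If $k=0$, then $f_t(0)\le f_t(1)$ and $f_t(2)\ge0$, so $f_t\in\mathcal X$. If $k=1$, run the induction of Step~3. The required inequality for $(i,j)=(1,2)$ has just been proved. For $i=0$, the argument uses only \eqref{eq:drift} at $i=0$, which always holds. So $f_t\in\mathcal C$.

\emph{Step 5: case (c).} We first check that $f_1\in\mathcal X$. Let $i<j$ and $f_1(i)\ge0$. If $j=M-1$, then $f_1(j)\ge0$ by Step~2. Otherwise $i\le M-3$, so \eqref{eq:drift} holds for $(i,1)$. If $t_i=1$, then $g_i=f_1(i)\ge0$. If $t_i>1$, then $g_{i+1}\ge0$ by \eqref{eq:early}. In both cases $f_1(j)\ge g_j\ge0$.

By \eqref{eq:cocycle}, $f_t=(I+K+\dots+K^{t-1})f_1$. This matrix has no zero row and is TP2 by Lemma~\ref{lem:green}. Lemma~\ref{lem:sc} gives $f_t\in\mathcal X$. \qed

\section*{Proof of Proposition~\ref{prop:fail}}
Here $g=\delta-\lambda$. Take $\lambda=\delta_k$ and put $\gamma=(Kg)_k>0$. By \eqref{eq:vertex} and \eqref{eq:cocycle}, $f_1(k)\ge0$ and $f_t(k)=f_1(k)+(Kf_{t-1})_k\ge\gamma$ for $2\le t\le\infty$. Let $\omega'=\alpha e_i+(1-\alpha)e_k$, so that $e_k\mlr\omega'$. For small $\alpha>0$,
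\[
\Delta_\lambda(\omega')\ge\min\{\alpha f_1(i),\ \alpha g_i+(1-\alpha)\gamma\}>0 .
\]
By continuity this remains true when $\lambda$ is raised slightly, and then $\Delta_\lambda(e_k)=\delta_k-\lambda<0$.

For the last claim, $g\le0$ on the closed set $\{0,\dots,i\}$. The equation in \eqref{eq:vertex}, restricted to this set, has the unique solution $u=g$. Thus
\[
f_1(i)=g_i-(Kg)_i=\beta(\delta-P\delta)_i-(1-\beta)(D\delta)_i ,
\]
which is positive exactly when $\mathsf C(i,1)$ fails. \qed

\section*{Proof of Theorem~\ref{thm:walk}}
The common matrix $P$ is TP2, and $\varepsilon=0$. For nondecreasing convex $\delta$ we have $(D\delta)_i\ge(D\delta)_{i-1}\ge0$. So \eqref{eq:bd} holds whenever $1-\beta+\beta p\ge\beta q$, and Theorem~\ref{thm:main}(c) gives both positive statements.

Now let $0<p<q$ and $M\ge4$. Put $J=2q/p$, $\delta_i=i$ for $i\le M-2$, and $\delta_{M-1}=M-2+J$. This $\delta$ is increasing and convex. For $k=M-2$ we have $(P\delta)_k-\delta_k=q>0$. By Proposition~\ref{prop:fail}, it suffices to find $M$ and $\beta$ such that $f_1(1)>0$ at $\lambda=M-2$.

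At this subsidy, $g^+$ equals $J$ in state $M-1$ and is zero elsewhere. Let $\bar u=\sum_{s\ge0}K^sg^+$. Then $g+\max_{t\ge1}K^t\bar u\le g^++K\bar u=\bar u$. Since the contraction in \eqref{eq:vertex} preserves order, $u\le\bar u$, and hence $0\le u-g\le\bar u$.

The walk has the invariant measure $\pi_j=(p/q)^j$, so $\pi_j(P^s)_{j,M-1}\le\pi_{M-1}$ for every $s$. Consequently
\[
\bar u_j\le\frac{J}{1-\beta}\,(p/q)^{M-1-j}.
\]
It follows that
\[
f_1(1)\ge g_1-(Kg)_1-\max_{j\le2}\bar u_j
\ge\beta(q-p)-(1-\beta)(M-3)-\frac{J}{1-\beta}\,(p/q)^{M-3}.
\]
With $\beta=1-M^{-2}$, the right side tends to $q-p>0$ as $M\to\infty$. \qed

\end{document}
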